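# On Monotone Identification Regions for Regression Under Interval Data: Rigidity and the Price of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression with interval outcomes, the sharp identified set can be empty under misspecification, whereas the set of best linear predictors is never empty but generally too large. We ask whether another identification region can do better.

First, we consider smooth identifiable models with $d\ge2$ parameters, a compact covariate space and pairwise nonparallel gradients. Suppose a region is monotone, never empty, and sharp along one continuous family of data shrinking to the model. Then, at almost every parameter, it is either infinitely sensitive to some perturbation or, to first order, interpolates at $d$ covariate values and ignores all others. In generalized linear models only interpolation occurs. In the linear model, interpolation regions are the only bounded equivariant regions that are monotone, never empty and idempotent.

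Second, we quantify the conflict for regions generated by instruments in the linear model. Whenever the sharp set has positive volume, an instrument of D-efficiency $\eta$ inflates its volume radius by a factor of at least $1+c\sqrt d\,(\eta/A)^{1/(d-1)}$. Here $c$ is universal and $A$ bounds the density of the regressor directions. For spherical designs this is optimal up to the value of $c$. If $\log(A/\eta)=o(d)$, the factor is at least $(1-o(1))\sqrt{2d/\pi}$, and least squares attains this value for suitable data.

**Keywords:** partial identification, interval data, misspecification, monotonicity, idempotence, elemental fits, zonoids, Macbeath regions.

## 1 Introduction

When a response is observed only as an interval, the data confine its regression function to a band. One can report all parameters whose regression curves stay in this band, following Manski and Tamer [10]. Alternatively, one can fit the model to every function in the band and collect the results [4, 5]. The first set uses the model fully, but misspecification can make it empty or misleadingly small [15]. The second keeps its meaning under misspecification, but contains parameters that the model and the data jointly exclude.

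This tension runs through the literature on partial identification (see [12]). Outer sets derived from a refuted model may contradict each other [8]. Pseudo-true sets that reduce to the identified set under correct specification are available [1, 7], but they are not required to grow when the data become less informative.

Schollmeyer and Augustin [17] turned the issue into a structural question by viewing an identification region as a mapping from data to parameter sets. They call the two sets above the *sharp marrow region* (SMR) and the *sharp collection region* (SCR). SMR is monotone, and it is idempotent: estimating from its own predictions reproduces it. SCR is monotone and never empty, but it grows when estimation and prediction are repeated. They show that SMR has no consistent, monotone and never empty estimator, and propose an idempotent compromise. This leaves open whether *any* useful region has all three properties, and how close to SMR a well-estimable region can be.

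Theorem 3.1 addresses the first question for smooth models on a compact covariate space, under conditions (M1)–(M3) below. It assumes no loss function, linearity or equivariance of the region. Besides monotonicity and nonemptiness it requires only a weak form of sharpness, which follows from idempotence if the region is continuous and recovers the parameter from precise data. At almost every parameter, such a region either has infinite sensitivity or uses, to first order, only $d$ covariate values. For finite designs the second conclusion is locally exact, and for equivariant regions in the linear model it is global.

Theorem 5.1 addresses the second question for the linear model and regions generated by instruments. For designs whose directions have a bounded density, it determines the exponent in the trade-off between efficiency and sharpness. For spherical designs it determines the trade-off up to universal constants, uniformly in the dimension and the efficiency. Its lower bounds hold for *every* band whose SMR has positive volume. In particular, with many Gaussian covariates, even a loss of efficiency by a factor $e^{o(d)}$ cannot bring the inflation below $(1-o(1))\sqrt{2d/\pi}$.

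The closest mathematical precedents come from convex geometry. Nachbin [13] and Sz.-Nagy [19] characterize parallelotopes by intersection properties of their homothets and translates. This phenomenon underlies the equivariant case, whereas Theorem 3.1 has no family of translates to work with. Ostrovskii [14] studies minimal volumes of images of cubes under projections, and we use his comparison of minors with circumscribed parallelotopes. His problem has no variance constraint. The value $\sqrt{2d/\pi}$ is familiar from the projection constant of Euclidean space [6]; here it is a lower bound for all shapes of SMR. Maran and Szepesvári [11] study how least squares amplifies uniform approximation error for precise data, and how reweighting reduces this.

Section 2 fixes the framework, and Section 3 proves the rigidity theorem. Section 4 provides a geometric inequality, from which Section 5 derives the trade-off. Section 6 concludes.

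## 2 Basic Definitions

Let the covariate $X$ take values in a compact metric space $\mathcal X$ with at least two points. Let $\Theta\subseteq\mathbb R^d$ be open, with $d\ge2$. We consider regression functions $m_\theta:\mathcal X\to\mathbb R$ satisfying:

- **(M1)** $m_\theta(x)$ and $g_\theta(x):=\nabla_\theta m_\theta(x)$ are jointly continuous.
- **(M2)** If $m_{\theta_k}\to m_\theta$ uniformly, then $\theta_k\to\theta$.
- **(M3)** For every $\theta$ and $x\ne\tilde x$, the vectors $g_\theta(x)$ and $g_\theta(\tilde x)$ are linearly independent.

**Example 1** *Let $\mathcal X\subset\mathbb R^{d-1}$ lie in no affine hyperplane, and put $z(x)=(1,x)$. The generalized linear model $m_\theta(x)=G(z(x)'\theta)$, where $G$ has a continuous positive derivative, satisfies (M1)–(M3). The linear model is the case $G(t)=t$, $\Theta=\mathbb R^d$.*

A **band** $B=[l,u]$ is a pair of continuous functions $l\le u$. In the population, $l=\mathbb E(\underline Y\mid X=\cdot)$ and $u=\mathbb E(\overline Y\mid X=\cdot)$. For finite $\mathcal X$, a band can also be read as a sample of intervals.

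Bands carry the uniform metric and are ordered by pointwise inclusion. We write $B\Subset C$ if both endpoints of $B$ lie strictly inside $C$ at every $x$. A function $f$ is identified with the precise band $[f,f]$. As in [17], put
$$SMR(B)=\{\theta\mid m_\theta\subseteq B\},\qquad PR(K)=\Big[\inf_{\theta\in K}m_\theta,\ \sup_{\theta\in K}m_\theta\Big].$$

**Definition 1** *A **region** is a mapping $R$ from bands to subsets of $\Theta$. It is*

*(i) **monotone** if $B\subseteq C$ implies $R(B)\subseteq R(C)$;*

*(ii) **nonpartial** if $R(B)\neq\emptyset$ for all $B$;*

*(iii) **sharp at** $B$ if $R(B)=SMR(B)$;*

*(iv) **weakly sharp** if it is sharp at all bands of some continuous family $S(p,t)$, $(p,t)\in\Theta\times[0,1]$, with $S(p,0)=m_p$ and $m_p\Subset S(p,t)$ for $t>0$.*

Any rule $T$ assigning a pseudo-true parameter to each regression function gives a monotone nonpartial region $\{T(f)\mid f\subseteq B\}$. Conversely, every monotone nonpartial region contains one of this form. Weak sharpness asks that nothing be lost on one family of data, which may be chosen to suit the region.

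**Lemma 2.1** *Let $R$ be monotone and nonpartial, with $R(m_\theta)=\{\theta\}$ for all $\theta$. Suppose that, on an open set $\mathcal O$ of bands containing every $m_\theta$, it is compact-valued, Hausdorff continuous and **idempotent**, i.e. $R\circ PR\circ R=R$. Then $R$ is weakly sharp.*

**Proof:** Monotonicity gives $SMR\subseteq R$. Put $r(p)=\frac12\min\{1,\operatorname{dist}(m_p,\mathcal O^c)\}$ and
$$K(p,t)=R([m_p-tr(p),\,m_p+tr(p)]),\qquad S(p,t)=PR(K(p,t)).$$
Then $S$ is continuous and $S(p,0)=m_p$. For $t>0$ the set $K(p,t)$ contains a neighbourhood of $p$. Since $g_p$ never vanishes, $m_p\Subset S(p,t)$. Finally, $R(S)=K\subseteq SMR(S)\subseteq R(S)$. ∎

**Example 2** *In the linear model, fix $x_1,\dots,x_d$ with linearly independent $z(x_j)$. The **elemental region***
$$EL([l,u])=\{\theta\mid l(x_j)\le z(x_j)'\theta\le u(x_j),\ j=1,\dots,d\}$$
*collects the exact fits through these points. It is monotone, nonpartial and continuous. It is idempotent because $PR(EL(B))$ agrees with $B$ at every $x_j$.*

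## 3 Rigidity of Monotone Identification Regions

The elemental region obtains its algebraic properties by discarding almost all the data. We now show to what extent this is forced.

### 3.1 Weakly Sharp Regions as Elemental Regions

Call a set **thin** if it is contained in countably many Lipschitz hypersurfaces. Thin sets are Lebesgue null and meagre.

**Theorem 3.1** *Assume (M1)–(M3), and let $R$ be monotone, nonpartial and weakly sharp. There is a thin set $N$ such that for every $\theta\in\Theta\setminus N$ one of the following holds.*

**(E)** *There are $x_1,\dots,x_d$ with linearly independent $g_\theta(x_j)$ such that, whenever $s_k\downarrow0$ and $B_k\to B=[l,u]$,*
$$\frac{R(m_\theta+s_kB_k)-\theta}{s_k}\longrightarrow\{v\mid l(x_j)\le g_\theta(x_j)'v\le u(x_j),\ j=1,\dots,d\}\tag{1}$$
*in Hausdorff distance.*

**(I)** *There is a continuous $f$ with $\operatorname{dist}(\theta,R(m_\theta+sf))/s\to\infty$ as $s\downarrow0$.*

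*In a generalized linear model, (E) holds for every $\theta\notin N$.*

*If $\mathcal X$ is finite and (E) holds at $\theta\notin N$, then $\theta$ has a neighbourhood $V$ such that all bands sufficiently close to $m_\theta$ satisfy*
$$R([l,u])=\{\vartheta\in V\mid l(x_j)\le m_\vartheta(x_j)\le u(x_j),\ j=1,\dots,d\}.\tag{2}$$

The idea is to let a sharp band grow until it captures $m_\theta$. Typically it then touches $m_\theta$ at a single covariate value, and monotonicity forces the region to respect the data there. The constraints found in this way surround $\theta$, and they can hold simultaneously only if they come from $d$ points.

**Proof:** Let $\mathcal A=\mathcal X\times\{1,-1\}$. For a band put $B(x,1)=u(x)$ and $B(x,-1)=-l(x)$. Accordingly, $f(x,\epsilon)=\epsilon f(x)$ and $g_\theta(x,\epsilon)=\epsilon g_\theta(x)$. Inclusion of bands is now the pointwise order on $\mathcal A$.

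Replace $S(p,t)$ by its pointwise minimum $\min_{r\in[t,1]}S(p,r)$ on $\mathcal A$. The new family is continuous and increasing in $t$. It still starts at $m_p$ and contains $m_p$ strictly for $t>0$. Since $R$ is monotone and $SMR$ preserves intersections,
$$R(S(p,t))\subseteq SMR(S(p,t)).\tag{3}$$

*Step 1: The exceptional set.* Let $\Theta_0\subset\Theta$ be countable and dense. For $p\in\Theta_0$ let $U_p=\{\theta\ne p\mid m_\theta\Subset S(p,1)\}$. For $\theta\in U_p$ define
$$\tau_p(\theta)=\min\{t\mid m_\theta\subseteq S(p,t)\}\in(0,1).$$
Call $a\in\mathcal A$ a *contact* of $\theta$ if $m_\theta(a)=S(p,\tau_p(\theta))(a)$. By compactness and minimality, a contact exists. Call $\theta$ *$p$-regular* if it has only one contact, denoted $a_p(\theta)$, and $m_\theta\Subset S(p,t)$ for all $t>\tau_p(\theta)$. We show that the other points of $U_p$ form a thin set.

We use the cone criterion familiar from singularities of convex functions (cf. [22]): if no difference of two points of a set lies in a given nonempty open cone, then the set lies in a Lipschitz hypersurface.

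Suppose $\theta$ has contacts $a\neq\tilde a$. By (M3), some $w$ satisfies $g_\theta(a)'w>0>g_\theta(\tilde a)'w$. These inequalities persist on a product $V\times O\times\tilde O\times W$ of neighbourhoods of $\theta,a,\tilde a,w$. We take $V\subseteq\Theta$ and $W$ to be rational open balls, and $O,\tilde O$ from a countable base of $\mathcal A$.

For each of these countably many products, consider the points of $V\cap U_p$ having contacts in both $O$ and $\tilde O$. Suppose two of them satisfy $\theta_2-\theta_1\in\mathbb R_{>0}W$. Then $m_{\theta_2}>m_{\theta_1}$ on $O$, and the contact of $\theta_1$ in $O$ gives $\tau_p(\theta_2)>\tau_p(\theta_1)$. But $m_{\theta_1}>m_{\theta_2}$ on $\tilde O$, and the contact of $\theta_2$ in $\tilde O$ gives the opposite inequality. So the cone criterion applies.

If the second regularity condition fails, then for some rational $r$ we have $m_\theta\subseteq S(p,r)$ with equality at some $a$. Choose $V,O,W$ as above so that $g_\theta(a)'w>0$ throughout their product. Consider the points of $V\cap SMR(S(p,r))$ with equality somewhere in $O$. Two of them cannot differ by an element of $\mathbb R_{>0}W$, since one would then violate the constraint at which the other has equality. The criterion applies again.

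Let $N$ be the union of $\Theta_0$ and all these thin sets.

*Step 2: Constraints that the region must respect.* Fix $\theta\notin N$, write $g=g_\theta$, and put
$$\mathcal D=\{a_p(\theta)\mid p\in\Theta_0,\ \theta\in U_p\}.$$
We establish three properties.

**(P1)** *For every $\vartheta\neq\theta$ close to $\theta$, some $a\in\mathcal D$ satisfies $m_\vartheta(a)<m_\theta(a)$.*

For $\vartheta$ close to $\theta$ we have $m_\theta\Subset S(\vartheta,1)$. Choose $t>0$ with $m_\theta\not\subseteq S(\vartheta,t)$. The conditions
$$m_\theta\Subset S(p,1),\qquad m_\theta\not\subseteq S(p,t),\qquad m_\vartheta\Subset S(p,t)$$
are open in $p$ and hold at $p=\vartheta$. Hence they hold for some $p\in\Theta_0$. Then $t<\tau_p(\theta)$, and $a=a_p(\theta)$ satisfies $m_\vartheta(a)<S(p,t)(a)\le m_\theta(a)$.

**(P2)** *If $C_k\to m_\theta$ and $\theta_k\in R(C_k)$, then $\theta_k\to\theta$.*

For every $t>0$ we eventually have $C_k\subseteq S(\theta,t)$. Monotonicity and (3) give $m_{\theta_k}\subseteq S(\theta,t)$. Now use (M2).

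**(P3)** *In the situation of (P2), for every $a\in\mathcal D$ there are $a_k\to a$ with $m_{\theta_k}(a_k)\le C_k(a_k)$ for all large $k$.*

Write $a=a_p(\theta)$ and let $t_k=\min\{t\mid C_k\subseteq S(p,t)\}$, which exists for large $k$. The inclusion eventually fails for each $t<\tau_p(\theta)$. By regularity it eventually holds for each $t>\tau_p(\theta)$. Thus $t_k\to\tau_p(\theta)>0$, and by minimality there are $a_k$ with $C_k(a_k)=S(p,t_k)(a_k)$. Every limit point of $(a_k)$ is a contact of $\theta$, so $a_k\to a$. Monotonicity and (3) give $m_{\theta_k}\subseteq S(p,t_k)$, which proves (P3).

Now take $C_k=m_\theta+s_kB_k$ with $s_k\downarrow0$ and $B_k\to B$. Let $(\alpha,v)$ be any limit point of
$$\frac{(s_k,\ \theta_k-\theta)}{s_k+|\theta_k-\theta|}.$$
By (P2), (P3), (M1) and the mean value theorem,
$$\alpha+|v|=1,\qquad g(a)'v\le\alpha B(a)\quad\text{for all }a\in\overline{\mathcal D}.\tag{4}$$
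Here the inequality extends from $\mathcal D$ to its closure by continuity.

*Step 3: The constraints come from $d$ points.* Assume that (I) fails. For each continuous $f$ we can then choose the sequences in (4), with $B_k=f$, so that $\alpha>0$. Hence the system
$$g(a)'v\le f(a),\qquad a\in\overline{\mathcal D},\tag{5}$$
is solvable for every continuous $f$.

Let $\mathcal X_0$ be the set of $x$ for which both $(x,1)$ and $(x,-1)$ lie in $\overline{\mathcal D}$. On $\mathcal X_0$, system (5) reads $g(x)'v=f(x)$. Since $f$ can take arbitrary values on a finite set, the vectors $g(x)$, $x\in\mathcal X_0$, are linearly independent. In particular, $\mathcal X_0$ has at most $d$ points.

We claim that $\mathcal D_1=\overline{\mathcal D}\setminus(\mathcal X_0\times\{1,-1\})$ is closed. Otherwise there are $(y_i,\epsilon)\in\mathcal D_1$ with $y_i\to x_0\in\mathcal X_0$. Solve (5) for
$$f(x)=-\epsilon\,|g(x)-g(x_0)|^{1/2}.$$
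The solution has $g(x_0)'v=0$, and so
$$|g(y_i)-g(x_0)|^{1/2}\le|v|\,|g(y_i)-g(x_0)|.$$
This is impossible, because the differences tend to zero and are nonzero by (M3).

The sets $\mathcal X_0$, $\{x\mid(x,1)\in\mathcal D_1\}$ and $\{x\mid(x,-1)\in\mathcal D_1\}$ are therefore disjoint and compact. Choose a continuous $f$ equal to $0$, $-1$ and $1$ on them, respectively. Then (5) gives $v$ with
$$g(x)'v=0\ \text{ on }\mathcal X_0,\qquad g(a)'v\le-1\ \text{ on }\mathcal D_1.$$
If $\mathcal D_1\neq\emptyset$, then $v\ne0$. If $\mathcal D_1=\emptyset$ and $\mathcal X_0$ has fewer than $d$ points, we can also choose $v\neq0$.

In either case the implicit function theorem gives a $C^1$ curve $\vartheta(s)$ starting at $\theta$ with velocity $-v$, along which $m_{\vartheta(s)}=m_\theta$ on $\mathcal X_0$. By compactness of $\mathcal D_1$, we have $m_{\vartheta(s)}\ge m_\theta$ on all of $\overline{\mathcal D}$ for small $s>0$. This contradicts (P1). Hence
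$$\mathcal D=\overline{\mathcal D}=\{x_1,\dots,x_d\}\times\{1,-1\}.$$

*Step 4: The limit (1).* In (4), $\alpha=0$ would now force $v=0$, which is impossible. So all sequences $(\theta_k-\theta)/s_k$ are bounded, and their limit points lie in the right-hand side of (1).

Conversely, let $v$ belong to that set. Truncate the function $g(\cdot)'v$ to the band $B_k$, and call the result $f_k$. Then $f_k\to f$ uniformly, where $f(x_j)=g(x_j)'v$ for all $j$. Choose
$$\theta_k\in R(m_\theta+s_kf_k)\subseteq R(m_\theta+s_kB_k).$$
The preceding paragraph, applied to $f_k$, gives $(\theta_k-\theta)/s_k\to v$. The limit set is compact, so the two inclusions prove (E).

*Step 5: The two special cases.* In a generalized linear model, $m_\vartheta(a)<m_\theta(a)$ is equivalent to $g(a)'(\vartheta-\theta)<0$. By (P1), every $v\ne0$ therefore has $g(a)'v>0$ for some $a\in\mathcal D$. This excludes $\alpha=0$ in (4), and hence excludes (I).

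Let $\mathcal X$ be finite and let (E) hold. Then (I) fails, so Step 3 applies. Choose a neighbourhood $V$ of $\theta$ on which $\vartheta\mapsto(m_\vartheta(x_j))_j$ is injective. In (P3) we eventually have $a_k=a$. Thus (P2) and (P3) give "$\subseteq$" in (2) for all bands in a ball around $m_\theta$. Given $\vartheta$ in the right-hand side of (2), truncate $m_\vartheta$ to $[l,u]$. The resulting function $f$ lies in the same ball and agrees with $m_\vartheta$ at every $x_j$. Hence $\{\vartheta\}=R(f)\subseteq R([l,u])$. ∎

### 3.2 Equivariance and Estimability

In the linear model, call $R$ **equivariant** if $R(m_\theta+sB)=\theta+sR(B)$ for all $\theta$, $B$ and $s>0$. Both SMR and SCR have this property.

**Corollary 3.2** *For a monotone, nonpartial and equivariant region in the linear model of Example 1, the following are equivalent:*

*(i) $R$ is sharp at some band $B_0$ with $m_\theta\Subset B_0$ for some $\theta$;*

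*(ii) $R$ has bounded values and is idempotent;*

*(iii) $R$ is an elemental region.*

**Proof:** Example 2 shows that (iii) implies (ii).

Under (ii), the set $R(0)$ is nonempty, bounded and invariant under scaling, so it equals $\{0\}$. Hence $R(m_\theta)=\{\theta\}$ and $SMR\subseteq R$. As in Lemma 2.1, the band $B_0=PR(R([-1,1]))$ satisfies (i).

Under (i), translate so that $0\Subset B_0$, and put $S(p,t)=m_p+tB_0$. Equivariance gives sharpness for $t>0$. It also holds for $t=0$, since
$$\emptyset\ne R(m_p)\subseteq\bigcap_{t>0}\big(p+t\,SMR(B_0)\big)=\{p\}.$$
Apply (1) at one $\theta\notin N$ with $B_k=B$. Its left-hand side is $R(B)$, so $R(B)\subseteq EL(B)$, with equality for precise bands. Finally, $EL(B)=\bigcup_{f\subseteq B}EL(f)\subseteq R(B)$. ∎

Read as a statement about samples with distinct covariate values, this says that an estimator with these properties uses only $d$ of the $n$ responses. The next consequence concerns the population region. Slow rates are known for inference on SMR itself [2], and Theorem 3.1 shows that passing to another weakly sharp monotone region does not restore the parametric rate.

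**Corollary 3.3** *In Theorem 3.1, let $X$ have an atomless law. Let $\mathbb P_h$ be the law of $n$ independent precise observations with $Y\mid X\sim\mathcal N(h(X),1)$. For every $\theta\notin N$ and $M>0$ there is a continuous $f$ such that all set estimators $\hat R_n$ satisfy*
$$\liminf_{n\to\infty}\ \max_{h\in\{m_\theta,\ m_\theta+f/\sqrt n\}}\mathbb P_h\big(\sqrt n\,d_H(\hat R_n,R(h))>M\big)\ge\tfrac14,$$
*where $d_H$ is the Hausdorff distance.*

**Proof:** There is $f$ with $\mathbb Ef(X)^2\le1$ and $\sqrt n\operatorname{dist}(\theta,R(m_\theta+f/\sqrt n))>2M$ for large $n$. In case (E), take a tall and narrow bump at $x_1$. In case (I), rescale the given function.

Since $R(m_\theta)=\{\theta\}$, no set is within $M/\sqrt n$ of both targets. The two laws have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$ by Pinsker's inequality. The two error probabilities therefore sum to at least $1/2$. ∎

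## 4 Geometrical Properties of Circumscribed Parallelotopes

To quantify the rigidity, we show that a convex body can nearly fill only very few of its circumscribed parallelotopes.

Let $K=-K\subset\mathbb R^d$ be a convex body with support function $h$ and polar body $K^\circ=\{h\le1\}$. Let $\kappa=\kappa_d$ be the volume of the unit ball, and $\sigma$ the uniform probability measure on the unit sphere. We use the Blaschke–Santaló inequality for symmetric bodies (see [16]):
$$\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\kappa^2.\tag{6}$$
Define a measure on the sphere by $\mu(dy)=\operatorname{vol}K\cdot h(y)^{-d}\sigma(dy)$. By polar coordinates,
$$\mu(E)=\kappa^{-1}\operatorname{vol}K\cdot\operatorname{vol}\{y\in K^\circ\setminus\{0\}\mid y/|y|\in E\}.\tag{7}$$
In particular, $\mu$ has total mass at most $\kappa$.

**Definition 2** *For $y\ne0$ and $0<s\le1$, define the **cap** $C(y,s)=\{b\in K\mid y'b\ge(1-s)h(y)\}$, and put*
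$$\rho(y)=\inf\{s\in(0,1]\mid\operatorname{vol}C(y,s)\ge\tfrac s4\operatorname{vol}K\}.$$

By Brunn's theorem, the volumes of parallel sections of $K$ do not increase away from the origin. So $\operatorname{vol}C(y,s)/(s\operatorname{vol}K)$ is continuous and nondecreasing in $s$, with value $1/2$ at $s=1$. The inequality in Definition 2 thus holds for all $s\ge\rho(y)$ in $(0,1]$, with equality at $s=\rho(y)$ if $\rho(y)>0$.

The next proof uses Macbeath regions [9] and Stein's averaging identity [18]. The idea of combining Macbeath regions with polarity is taken from polytope approximation (see [3]).

**Lemma 4.1** *For all $s>0$, we have $\mu\{\rho\le s\}\le16\,d\,2^d\kappa\,s^{d-1}$.*

**Proof:** For $s\ge1$, use the total mass of $\mu$. Let $s<1$, and put
$$F=\{y\in K^\circ\setminus\{0\}\mid\rho(y)\le s\},\qquad M(b)=(K-b)\cap(b-K).$$
For a convex body $C\subseteq K$, the substitution $(b,w)\mapsto(b+w,b-w)$ gives
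$$\int_C\operatorname{vol}M(b)\,db\ge\iint\mathbf 1\{b+w\in C,\ b-w\in C\}\,dw\,db=2^{-d}(\operatorname{vol}C)^2.$$
Consequently,
$$J:=\int_F\int_{C(y,s)}\operatorname{vol}M(b)\,db\,dy\ge\operatorname{vol}F\cdot2^{-d}\,\frac{s^2(\operatorname{vol}K)^2}{16}.$$

Now reverse the order of integration. If $y\in F$ and $b\in C(y,s)$, then $b+M(b)\subseteq K$ implies $y'w\le sh(y)\le s$ for all $w\in M(b)$. Thus $y\in sM(b)^\circ$. Moreover, $b$ lies in $K\setminus(1-s)\operatorname{int}K$, which has volume at most $ds\operatorname{vol}K$. Applying (6) to $M(b)$ for interior points $b$ yields
$$J\le ds\operatorname{vol}K\cdot s^d\kappa^2.$$
Compare the two bounds and use (7). ∎

For unit vectors $y_1,\dots,y_d$, put
$$\varphi(y_1,\dots,y_d)=\frac{\operatorname{vol}K\cdot|\det(y_1,\dots,y_d)|}{2^d\prod_ih(y_i)}\in[0,1].$$
If the $y_i$ are linearly independent, this is the fraction of the parallelotope $\{b\mid|y_i'b|\le h(y_i)\ \forall i\}$ filled by $K$.

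**Proposition 4.2** *For every symmetric convex body $K$ and every $\delta>0$,*
$$\sigma^{\otimes d}\{\varphi\ge e^{-\delta d}\}\le\big[16\,d\,\kappa\,e^{\delta d}(7e\delta)^{d-1}\big]^d.$$

**Proof:** Suppose $\varphi\ge e^{-\delta d}$. Let $U$ be uniform on $K$ and put $\xi_i=y_i'U/h(y_i)$. The Kullback–Leibler divergence of the law of $\xi$ from the uniform law on $[-1,1]^d$ is $\log(1/\varphi)$. Since the reference law is a product, this is at least the sum of the marginal divergences.

If $\rho_i=\rho(y_i)>0$, the event $|\xi_i|\ge1-\rho_i$ has probability $\rho_i/2$, compared with $\rho_i$ under the uniform law. Coarsen to this event and use $a\log(a/b)\ge a-b$ on its complement. The $i$th divergence is then at least $\rho_i(1-\log2)/2\ge\rho_i/7$. Together with $|\det(y_1,\dots,y_d)|\le1$, this gives
$$\sum_i\rho(y_i)\le7\delta d,\qquad\prod_ih(y_i)\le2^{-d}e^{\delta d}\operatorname{vol}K.$$
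Hence, for every $\lambda>0$,
$$\sigma^{\otimes d}\{\varphi\ge e^{-\delta d}\}\le\Big[2^{-d}e^{\delta d}e^{7\lambda\delta}\int e^{-\lambda\rho}\,d\mu\Big]^d.$$
By Lemma 4.1,
$$\int e^{-\lambda\rho}\,d\mu=\int_0^\infty\lambda e^{-\lambda s}\mu\{\rho\le s\}\,ds\le16\,d\,2^d\kappa\,\frac{(d-1)!}{\lambda^{d-1}}.$$
Take $\lambda=(d-1)/(7\delta)$ and use $(d-1)!\le(d-1)^{d-1}$. ∎

## 5 The Trade-Off Between Sharpness and Efficiency

We now work in the linear model $m_\theta=z'\theta$ and drop compactness. The regressor $z=z(X)\in\mathbb R^d\setminus\{0\}$, $d\ge2$, is standardized so that $\mathbb Ezz'=I$. Bands may have arbitrary square-integrable endpoints, and inequalities are understood almost surely.

**Definition 3** *An **instrument** is a square-integrable $\psi=\psi(X)\in\mathbb R^d$ with $\mathbb E\psi z'=I$. Its region and its **D-efficiency** are*
$$R_\psi([l,u])=\{\mathbb E(\psi f)\mid f\text{ measurable},\ l\le f\le u\},\qquad\eta=(\det\mathbb E\psi\psi')^{-1/d}.$$
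*If $SMR(B)$ has positive volume, the **inflation** is*
$$\gamma(\psi,B)=\left(\frac{\operatorname{vol}R_\psi(B)}{\operatorname{vol}SMR(B)}\right)^{1/d}.$$

The region $R_\psi$ is monotone and nonpartial, and it contains SMR. The choice $\psi=z$ gives SCR; weighted least squares and grouping estimators give other instruments. For precise data from the model with error variance one, $\mathbb E\psi\psi'$ is the asymptotic covariance of the associated estimator. Since $\mathbb E\psi\psi'-I=\mathbb E(\psi-z)(\psi-z)'$, we have $0<\eta\le1$.

The design enters through the measure $\nu(E)=\mathbb E\big(|z|^2\mathbf 1\{z/|z|\in E\}\big)$ on the sphere, which has mass $d$. We assume
$$\nu\le A\,d\,\sigma\quad\text{for some finite }A\ge1.\tag{8}$$

**Example 3** *Spherically symmetric regressors have $A=1$. If $z=(1,W)$ and the standardized vector $W$ has density $q$, central projection onto the sphere shows that (8) holds with*
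$$A=\kappa\sup_wq(w)(1+|w|^2)^{d/2+1},$$
*provided this is finite. That covers all bounded densities with bounded support. For standard normal $W$ the supremum is attained at $|w|^2=d+1$, and Stirling's formula gives $A=O(\sqrt d)$.*

**Theorem 5.1** *Assume (8). In (i) and (ii), let $\psi$ be any instrument and $B$ any band with $\operatorname{vol}SMR(B)>0$.*

*(i) With a universal constant $c>0$,*
$$\gamma(\psi,B)\ge1+c\sqrt d\,(\eta/A)^{1/(d-1)}.$$

*(ii) Along any sequence with $d\to\infty$ and $\log(A/\eta)=o(d)$,*
$$\gamma(\psi,B)\ge(1-o(1))\sqrt{2d/\pi}.$$

*(iii) Least squares with $B=[-|z|,|z|]$ has $\gamma\le(1+o(1))\sqrt{2d/\pi}$, uniformly over designs.*

*(iv) For every $\eta_0\in(0,1]$ there are an instrument with $\eta\ge\eta_0$ and a band with*
$$\gamma(\psi,B)\le1+C\sqrt d\,\eta_0^{1/(d-1)}.$$
*Here $C$ depends only on the law of $z$, and one can take $C=6$ if $A=1$.*

**Proof:** *Step 1: Reduction to determinants.* The set $K_0=SMR(B)$ is closed and convex. It is bounded because $|\theta|^2=\mathbb E(z'\theta)^2$. Put $K=(K_0-K_0)/2$, with support function $h$. By the Brunn–Minkowski inequality, $\operatorname{vol}K\ge\operatorname{vol}K_0$.

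Using a countable dense subset of $K_0$, we get $(u-l)/2\ge h(z)$ almost surely. Hence $R_\psi(B)$ contains a translate of the zonoid
$$Z=\{\mathbb E(\psi f)\mid|f|\le h(z)\}.$$
Taking $f=z'\theta$ shows $K\subseteq Z$. Thus
$$\gamma^d\ge\Lambda:=\operatorname{vol}Z/\operatorname{vol}K\ge1.$$
Since $\Lambda$ is unchanged when $K$ is rescaled, we assume $\operatorname{vol}K=\kappa$. By (6), (7) and Jensen's inequality,
$$\int h^{-r}d\sigma\le1\qquad(0<r\le d).\tag{9}$$

Let $Q$ be the measure with density $|z|^2$ with respect to the law of $X$. Put $y=z/|z|$ and $\chi=\psi/|z|$. On $d$ copies of the covariate space define
$$D=\det(\chi_1,\dots,\chi_d),\qquad\Delta=\det(y_1,\dots,y_d),\qquad H=\prod_ih(y_i).$$
Integrals without a stated measure refer to $Q^{\otimes d}$. We have
$$\int D\Delta=d!,\qquad\int D^2=d!\,\eta^{-d},\qquad\int|D|H=d!\,2^{-d}\kappa\Lambda.\tag{10}$$
The first two identities are the integral Cauchy–Binet formula. The third is the zonoid volume formula [20], applied to $\zeta=\psi h(z)$: for an integrable random vector $\zeta$ with independent copies $\zeta_i$, the set $\{\mathbb E(a\zeta)\mid|a|\le1\}$ has volume $(2^d/d!)\,\mathbb E|\det(\zeta_1,\dots,\zeta_d)|$.

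By (8) and $d^d\le e^dd!$, every nonnegative function $\Phi$ of $y_1,\dots,y_d$ satisfies
$$\int\Phi\le d!\,(eA)^d\int\Phi\,d\sigma^{\otimes d}.\tag{11}$$
Write $L=eA/\eta\ge e$. We will also use $\kappa\le(2\pi e/d)^{d/2}$.

*Step 2: Small inflation.* Let $0<\delta\le1$ satisfy $\Lambda\le e^{\delta d}$. Where $\Delta\ne0$, we have $|D|H=2^{-d}\kappa|D\Delta|/\varphi$. So (10) gives
$$\int_{\Delta\neq0}|D\Delta|\Big(\frac1\varphi-1\Big)\le d!\,(e^{\delta d}-1).$$
The integrand is nonnegative. Outside $\mathcal G=\{\varphi\ge e^{-2\delta d}\}$, the bracket is at least $2(e^{\delta d}-1)$. Therefore $\int_{\mathcal G^c}|D\Delta|\le d!/2$, and so $\int_{\mathcal G}|D\Delta|\ge d!/2$.

By Cauchy–Schwarz, $|\Delta|\le1$, (10) and (11),
$$\tfrac14\le L^d\,\sigma^{\otimes d}(\mathcal G).$$
Apply Proposition 4.2 with $2\delta$ and take $d$th roots:
$$\tfrac12\le16\,L\,d\,\kappa\,e^{2\delta d}(14e\delta)^{d-1}\le16\,L\,d\,\kappa\,(14e^5\delta)^{d-1}.$$
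Since $(32d\kappa)^{1/(d-1)}\le128\pi e/\sqrt d$, it follows that $\delta\ge c_1\sqrt d\,L^{-1/(d-1)}$ with a universal $c_1>0$. If $\Lambda^{1/d}<e$, let $\delta$ decrease to $(\log\Lambda)/d$. This proves (i) in that case, because $\Lambda^{1/d}\ge1+(\log\Lambda)/d$.

*Step 3: Large inflation.* For $p>0$ write
$$|D\Delta|=(|D|H)^{\frac p{p+2}}\,(D^2)^{\frac1{p+2}}\,\big(|\Delta|^{p+2}H^{-p}\big)^{\frac1{p+2}}.$$
Hölder's inequality, (10), (11) and $|\Delta|\le1$ give
$$1\le(2^{-d}\kappa\Lambda)^p\,L^d\int|\Delta|^pH^{-p}\,d\sigma^{\otimes d}.\tag{12}$$
For $p=d$ the integral is at most one by (9). Hence
$$\Lambda^{1/d}\ge2(\kappa L)^{-1/d}\ge\sqrt{2d/(\pi e)}\;L^{-1/(d-1)}.$$
If $\Lambda^{1/d}\ge e$, then $\Lambda^{1/d}-1\ge\Lambda^{1/d}/2$. This completes (i).

*Step 4: The asymptotic constant.* Let $p\le d/2$ be a positive integer. By Gram–Schmidt, under $\sigma^{\otimes d}$ the variable $\Delta^2$ is a product of independent factors indexed by $k=1,\dots,d$. The $k$th is distributed as the squared length of the projection of a uniform unit vector onto a $k$-dimensional subspace. Its $p$th moment is
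$$\prod_{j=0}^{p-1}\frac{k+2j}{d+2j}\le\Big(\frac{k+2p}d\Big)^p.$$
By Cauchy–Schwarz and (9), the integral in (12) is therefore at most $\big[\frac{d!}{d^d}\binom{d+2p}d\big]^{p/2}$. Consequently,
$$\Lambda^{1/d}\ge2\kappa^{-1/d}\Big(\frac{d^d}{d!}\Big)^{1/(2d)}\binom{d+2p}d^{-1/(2d)}L^{-1/p}.$$
Take $p=\lceil\sqrt{d\log L}\,\rceil$. Then $p=o(d)$ and $\log L=o(p)$, so the last two factors tend to one. By Stirling's formula, the remaining factors are asymptotic to $2\sqrt{d/(2\pi e)}\cdot\sqrt e=\sqrt{2d/\pi}$. This proves (ii).

*Step 5: Least squares.* For $B=[-|z|,|z|]$, the set $SMR(B)$ contains the unit ball. The support function of $R_z(B)$ is $v\mapsto\mathbb E(|z|\,|v'z|)$. Urysohn's inequality [16] bounds $(\operatorname{vol}R_z(B)/\kappa)^{1/d}$ by the spherical mean of this function. So
$$\gamma\le d\int|v_1|\,\sigma(dv).$$
The right-hand side is at most $\sqrt d$ and is asymptotic to $\sqrt{2d/\pi}$. This proves (iii).

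*Step 6: Grouping.* For (iv) we use Wald's method of group means [21]. Let $E_1,\dots,E_d$ be disjoint subsets of the sphere with masses $q_j=\nu(E_j)>0$ and linearly independent means $\bar y_j=q_j^{-1}\int_{E_j}y\,d\nu$. Let $w_1,\dots,w_d$ be the dual basis. Put
$$\psi=|z|\sum_j\frac{\mathbf 1\{y\in E_j\}}{q_j}\,w_j,\qquad K=\sum_j[-w_j,w_j],\qquad B=PR(K).$$
Then $\mathbb E\psi z'=I$ and $\mathbb E\psi\psi'=\sum_jw_jw_j'/q_j$. Moreover, $K\subseteq SMR(B)$ and $R_\psi(B)=\sum_j[-c_jw_j,c_jw_j]$, where $c_j=q_j^{-1}\int_{E_j}\sum_i|w_i'y|\,d\nu$. Hence
$$\eta^d=\det(\bar y_1,\dots,\bar y_d)^2\prod_jq_j,\qquad\gamma\le\max_jc_j.\tag{13}$$

Suppose $A=1$, so that $\nu$ equals $d$ times $\sigma$. Let $E_j$ be the open spherical cap of angular radius $\alpha\le\pi/4$ around the $j$th unit vector $e_j$. Then $\bar y_j=ae_j$ with $a\ge\cos\alpha$. Projecting the cap onto $e_j^\perp$ gives
$$q_j\ge(\kappa_{d-1}/\kappa_d)\sin^{d-1}\alpha\ge\tfrac12\sin^{d-1}\alpha.$$
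So (13) yields $\eta\ge\frac14\sin^{d-1}\alpha$ and $\gamma\le1+\sqrt d\tan\alpha$. Put $r=\eta_0^{1/(d-1)}$. If $4r\le1/\sqrt2$, choose $\sin\alpha=4r$, which gives $\eta\ge\eta_0$ and $\gamma\le1+6\sqrt d\,r$. Otherwise least squares has $\gamma\le\sqrt d\le6\sqrt d\,r$.

For general $A$, choose $d$ linearly independent Lebesgue points at which the density of $\nu$ is positive, and take caps of radius $\alpha$ around them. For small $\alpha$ the dual basis stays bounded. Thus (13) gives $\eta\ge c_2\alpha^{d-1}$ and $\gamma\le1+C_2\alpha$, with positive constants depending on the design. This proves (iv) for small $\eta_0$. Least squares covers the remaining values after enlarging $C$. ∎

**Remark 5.1** *The proof bounds $\operatorname{vol}Z/\operatorname{vol}K$, so the support function of $Z$ exceeds that of $K$ by the same factor in some direction. Hence, for some linear combination of the coefficients, the interval reported by $R_\psi$ is longer than the sharp interval by at least the factors in (i) and (ii).*

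**Remark 5.2** *Since $K\subseteq SMR(PR(K))$, each application of $R_\psi\circ PR$ multiplies the volume radius of a convex body by at least the factor in (i). The growth under repeated estimation and prediction seen in [17, Figure 5] is therefore at least geometric, and under (8) no instrument avoids it.*

The lower bounds also apply locally to nonlinear procedures that have an influence function.

**Corollary 5.2** *In the linear model of Example 1, let $\mathcal X$ be the support of $X$ and let $\mathbb Ezz'=I$. Let $R$ be monotone. Suppose some selection $T(f)\in R(f)$, some $\theta$ and some instrument $\psi$ satisfy*
$$T(m_\theta+sf)=\theta+s\,\mathbb E(\psi f)+o(s)\qquad(s\downarrow0)$$
*for every continuous $f$. Then every continuous band $B$ with $\operatorname{vol}SMR(B)>0$ satisfies*
$$\liminf_{s\downarrow0}\left(\frac{\operatorname{vol}\operatorname{conv}R(m_\theta+sB)}{\operatorname{vol}SMR(m_\theta+sB)}\right)^{1/d}\ge\gamma(\psi,B).$$

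**Proof:** The denominator is $s^d\operatorname{vol}SMR(B)$. For continuous $f_1,\dots,f_k\subseteq B$, the set $(\operatorname{conv}R(m_\theta+sB)-\theta)/s$ contains polytopes converging to the convex hull of the points $\mathbb E(\psi f_i)$. By approximation and truncation, the continuous functions in $B$ are $L^2$-dense among the measurable ones. These convex hulls therefore approximate $R_\psi(B)$ in volume. ∎

## 6 Concluding Remarks

In the linear model, the search begun in [17] for a monotone, never empty and idempotent region has a complete answer among bounded equivariant regions: only the elemental regions qualify. Theorem 3.1 shows that the obstruction persists locally without equivariance and in nonlinear models. Theorem 5.1 quantifies what a monotone region must give up in order to use the data efficiently.

Several restrictions remain. Without equivariance, the $d$ interpolation points may depend on the parameter, and we make no claim on the thin exceptional set or far from the model. Outside generalized linear models, alternative (I) is not excluded, although local Lipschitz continuity of the region rules it out. Theorem 5.1 needs condition (8), which fails for discrete designs, and its optimality statements concern suitably chosen bands. The best inflation for a prescribed band, the corresponding trade-off for discrete designs, and the case of interval-valued covariates are left open.
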